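# The Price of Robustness for Online Packing with Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

For proportional knapsack with removal, a randomized algorithm that loses only an $\varepsilon$-fraction of the optimum on correct predictions is known to have competitive ratio $\Omega(1/\sqrt{\varepsilon})$ on incorrect ones. Flipping a coin between the prediction and a competitive algorithm gives only $O(1/\varepsilon)$.

We show that the square root is attainable for every online packing problem with removal that has monotone subadditive profits and a $c$-competitive algorithm that can be restarted in the middle of the input. Given a predicted optimal solution, a black-box randomized algorithm has robustness $c+\sqrt{c/\varepsilon}$. A predicted instance allows $c+O(1/\sqrt{\varepsilon})$, and a $(1-\varepsilon)$-fraction of an arbitrary suggested solution can be guaranteed with robustness $O(c/\sqrt{\varepsilon})$. If the predictor may itself remove items, we obtain $c+O(1/\varepsilon)$.

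In the worst case over such problems, for integer $c\ge2$ and robustness at least $2c+10$, the loss in each of these results is optimal up to an absolute constant factor. When both an optimal solution and its profit are predicted, we determine the entire worst-case trade-off exactly for every integer $c\ge 2$.

**Keywords and phrases** Online computation, competitive analysis, removal, predictions, randomization

## 1 Introduction

Many online maximization problems allow an algorithm to give up what it accepted earlier. Examples are knapsack with removal, preemptive matching, and ad allocation with free disposal. Removal should be especially useful in combination with untrusted predictions, since a decision based on a wrong prediction can be undone. However, a rejected or removed item never returns, so every change of course has a cost.

Gehnen, Güven, Hächler, Komm, and Královič [8] studied this cost for proportional knapsack. For randomized algorithms that lose an $\varepsilon$-fraction on correct predictions, they bound the ratio on incorrect predictions between $\Omega(1/\sqrt\varepsilon)$ and $O(1/\varepsilon)$. Their lower bound uses only three items, so one might expect richer problems to be much harder.

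In this paper, we show that three items already exhibit the worst possible dependence on $\varepsilon$ in a large class of packing problems. We also determine how the trade-off depends on the competitive ratio of the problem and on what is predicted.

### 1.1 Preliminaries

An instance consists of requests $E_1,\dots,E_n$, which are disjoint finite sets of items, a family $\mathcal F$ of *feasible* sets of items, and a profit function $f\colon\mathcal F\to\mathbb R_{\ge0}$. The family $\mathcal F$ contains $\emptyset$ and is closed under taking subsets. The function $f$ is monotone, has $f(\emptyset)=0$, and is subadditive, i.e., $f(S\cup T)\le f(S)+f(T)$ whenever $S\cup T\in\mathcal F$.

In step $t$, an online algorithm learns $E_t$ and the restrictions of $\mathcal F$ and $f$ to the items seen so far. It then chooses a feasible set $S_t\subseteq S_{t-1}\cup E_t$, where $S_0=\emptyset$. It does not know $n$. A *packing problem with removal* is a set of instances that is closed under taking prefixes. We write $o_t$ for the optimal profit on the first $t$ requests, with $o_0=0$. Competitive ratios are strict, the adversary is oblivious, and running time is unrestricted.

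For $c\ge1$, we call a problem *$c$-restartable* if, for every $s\ge1$, there is a possibly randomized online algorithm $\mathrm{Base}_s$ that packs nothing before step $s$ and has expected profit at least

$$\frac{o_t-o_{s-1}}{c}\tag{1}$$

after every step $t\ge s$.

This assumption is mild. Suppose that a problem is closed under deleting initial requests and has a $c$-competitive algorithm. By subadditivity, the optimum on $E_s,\dots,E_t$ is at least $o_t-o_{s-1}$. Starting the algorithm afresh in step $s$ therefore gives (1).

We consider four kinds of predictions.

- **Marks.** Some items carry a mark when they arrive. Let $X_t$ be the set of marked items up to step $t$, and let $x_t=f(X_t)$, with $X_0=\emptyset$. We assume that $X_t$ is feasible, since marks that violate feasibility can be ignored. The prediction is correct if $x_n=o_n$.
- **Marks and value.** In addition, a number $W$ is given in advance. The prediction is correct if $x_n=o_n=W$.
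- **Instance.** An instance is given in advance. The prediction is correct if it equals the input.
- **Revocable marks.** The predictor is itself an online algorithm with removal. It shows feasible sets $X_t\subseteq X_{t-1}\cup E_t$ with profits $x_t=f(X_t)$. The prediction is correct if $x_n=o_n$.

An algorithm is *$R$-robust* if its expected profit is at least $o_n/R$ for every input and every prediction. It has *loss* $\varepsilon$ if its expected profit is at least $(1-\varepsilon)o_n$ whenever the prediction is correct. Its consistency is then $1/(1-\varepsilon)$. For marks, we also use a stronger notion: an algorithm has *relative loss* $\varepsilon$ if its expected profit is at least $(1-\varepsilon)x_n$ for all marks, correct or not.

### 1.2 Related Work

Iwama and Taketomi [10] introduced knapsack with removal. Han et al. [9] gave randomized algorithms with ratio $10/7$ for proportional profits and ratio $2$ for general profits.

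For proportional profits, Gehnen et al. [8] proved that the best deterministic robustness at consistency $C\le(1+\sqrt5)/2$ is $1/(C-1)$. In our notation, their randomized bounds say that loss $\varepsilon<1/5$ forces

$$R\ge\frac1{2\sqrt{\varepsilon(1-\varepsilon)}}\tag{2}$$

for every kind of prediction, and that $R=3/(7\varepsilon)$ is attainable. The latter bound comes from the *coin flip*, which runs a $c$-competitive algorithm with probability $c/R$ and otherwise trusts the prediction. Its loss is $(c-1)/R$.

Relative loss is the usual measure in ad allocation, where problem-specific algorithms were given by Mahdian et al. [13], Spaeh and Ene [15], and Choo et al. [4]. As $\varepsilon\to0$, the guarantee of Choo et al. for vertex-weighted fractional matching and small-bid AdWords evaluates to $R=\Theta(1/(\varepsilon\log(1/\varepsilon)))$. Square roots appear in the tight trade-off of Jin and Ma [11] for matching with two arrival stages, and in an impossibility result of Mirrokni et al. [14] on simultaneous stochastic and adversarial guarantees. Dallot et al. [6] give a generic transformation in a different model of unreliable guidance.

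For minimization problems, switching between algorithms according to their accumulated costs is a classical technique [1, 2, 7, 13]. We borrow this idea. In our setting, a switch may destroy all current profit, and the input may end immediately afterwards. We also use randomized doubling [5], and our main lower bound contains a game similar to string guessing [3].

### 1.3 Contribution

Table 1 lists our bounds on the loss of $R$-robust randomized algorithms. Each upper bound holds for every $c$-restartable problem. Each lower bound holds, for integer $c\ge2$, for some $c$-restartable problem.

| Prediction | Upper bound | Lower bound | Order |
|---|---|---|---|
| Instance | $\frac{5}{2R(R-c-5)}$ | $\frac1{2R(R-c+2)}$ | $1/R^2$ |
| Marks and value | $\frac{c}{2R(R-c)}$ | $\frac{c}{2R(R-c)}$ | $c/R^2$ |
| Marks | $\frac{c}{R(R-c)}$ | $\frac{c}{2R(R-c)}$ | $c/R^2$ |
| Marks, relative loss | $\frac{c^2}{R^2-Rc+c^2}$ | $\frac{c^2}{2R^2}$ | $c^2/R^2$ |
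| Revocable marks | $\frac4{R-c}$ | $\frac1{2R}$ | $1/R$ |

**Table 1** Bounds on the loss for $R\ge2c+10$. The theorems cover larger ranges. The lower bound in the first row holds for every kind of prediction.

For marks and value, the bounds coincide for all $R\ge c$. The optimal worst-case loss is

$$\varepsilon^*(c,R):=\int_0^{1-1/c}\pi(z)\,\mathrm dz,\qquad \pi(z):=\frac cR\max\{0,\,1-(R-c)z\}.\tag{3}$$

This equals $c/(2R(R-c))$ as soon as $R\ge c+c/(c-1)$.

One consequence is that predictions are almost free for hard problems. With marks and $R=c+\sqrt c$, the loss is at most $1/(1+\sqrt c)$. Hence robustness $(1+o(1))c$ and consistency $1+o(1)$ are compatible as $c$ grows, whereas the loss of the coin flip tends to $1$.

Sections 2 and 3 contain the lower bounds. There we also show that both randomization and removal are necessary for our general results. Section 4 contains the algorithms and their consequences for knapsack and online allocation.

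## 2 A Lower Bound Technique Based on Guessing

The idea is that a robust algorithm must always be ready to abandon the prediction with probability $c/R$. It has to remain robust at the very moment it does so.

Fix an integer $b\ge1$. In the problem $\mathcal P_b$, a request is either one *blue* item or a *round* of $b$ *red* items, exactly one of which is *good*. The profit of a set is its cardinality. A set is feasible in two cases:

- All its items are blue.
- All its items are red, they come from distinct rounds, and all but possibly the most recent one are good.

Thus the good item of a round stays hidden until the next round arrives. The optimum is the larger of the number of rounds and the number of blue items.

The *guessing strategy* packs a uniformly random item of each round and removes the previous guess if it was wrong. After $k\ge1$ rounds, its expected profit is $1+(k-1)/b\ge k/b$. Guessing with probability $b/(b+1)$ and collecting blue items otherwise is therefore $(b+1)$-competitive. Since $\mathcal P_b$ is closed under deleting initial requests, it is $(b+1)$-restartable.

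Let $\mathcal Q_b\subseteq\mathcal P_b$ consist of the instances in which, in every prefix, the number of blue items exceeds the number of rounds by at most one. For $b\ge2$, this problem is $b$-restartable. To see this, let $\mathrm{Base}_s$ collect blue items from step $s$ until it meets a round, and from then on use only the guessing strategy. If steps $s,\dots,t$ contain $k$ rounds, then $o_t-o_{s-1}\le k+1$. The expected profit is at least $1$ for $k=0$, and it is $1+(k-1)/b\ge(k+1)/b$ for $k\ge1$.

Now let Rand be $R$-robust for $\mathcal P_b$ or for $\mathcal Q_b$. We present $n$ rounds followed by $m$ blue items, with $m\le n+1$ in the case of $\mathcal Q_b$. The good items are drawn from some distribution, and the prediction is fixed independently of this draw.

Let $Y$ be the profit of Rand after round $n$. Choose $y\in(0,m]$ and $\Delta$ such that $\mathbb E[\max\{Y-y,0\}]\le\Delta$. Let $h_j$ be the probability that Rand packs none of the first $j$ blue items.

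▶ **Lemma 1.** *For $1\le j\le\min\{m,n+1\}$,*

$$h_j\,y\ \ge\ \frac nR-\Big(1-\frac bR\Big)j-\Delta-1.\tag{4}$$

*Moreover, the expected final profit of* Rand *is at most*

$$m-\sum_{j=1}^{\lfloor m-y\rfloor}h_j+\Delta.\tag{5}$$

**Proof.** For (4), we change the input after the $j$-th blue item. From there on, we present new rounds whose good items are independent and uniform. The prediction is unchanged on the common prefix and is independent of the new good items. All these instances belong to $\mathcal Q_b$.

Let $v_k$ be the probability that Rand packs an item of the $k$-th new round. We bound its profit right after that round.

- Red items from the first $n$ rounds survive only if no blue item was packed. They contribute at most $h_jy+\Delta$ in expectation.
- Blue items survive only if no item of the $k$-th new round was packed. They contribute at most $(1-v_k)j$.
- All new red items held, except possibly one, are good items from new rounds $i<k$. The good item of round $i$ is packed with probability $v_i/b$.

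Robustness thus implies, for every $k\ge1$,

$$\frac{n+k}R\le h_jy+\Delta+(1-v_k)j+1+\sum_{i<k}\frac{v_i}b.\tag{6}$$

Let $\delta>0$. If $v_k<b/R-\delta$ for all $k$, then (6) fails for large $k$. So let $k$ be the first index with $v_k\ge b/R-\delta$. The sum in (6) is then at most $k/R$, and hence

$$\frac nR\le h_jy+\Delta+\Big(1-\frac bR+\delta\Big)j+1.$$

Letting $\delta\to0$ gives (4).

For (5), let $J$ be the number of blue items that Rand skips before it first packs one, with $J=m$ if it packs none. Then $\Pr[J\ge j]=h_j$ for $1\le j\le m$. Packing a blue item destroys all red ones, so the final profit is at most

$$\max\{Y,m-J\}\le m-\min\{J,m-y\}+\max\{Y-y,0\}.$$

Taking expectations proves (5). ◀

## 3 Lower Bounds

Three choices of the parameters in Lemma 1 give the first four rows of Table 1. As in [8], a bound *for every kind of prediction* uses only two facts: each instance has a correct prediction, and that prediction may also accompany a different input.

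▶ **Theorem 2.** *Let $c\ge2$ be an integer and $R\ge c$.*

1. *Every $R$-robust algorithm for $\mathcal Q_c$ with marks and value has loss at least $\varepsilon^*(c,R)$.*
2. *If $R\ge2c$, every $R$-robust algorithm for $\mathcal Q_c$ with marks has relative loss at least $c^2/(2R^2)$.*
3. *For every kind of prediction, every $R$-robust algorithm for $\mathcal P_{c-1}$ has loss at least $1/(2R(R-c+2))$.*

*Both problems are $c$-restartable.*

**Proof.** Restartability was shown in Section 2.

For the first two claims, let $b=c$, choose the good items independently and uniformly, and mark exactly the blue items. In each round, call the packed item the guess of Rand. If it packs none, call the first item its guess. The number $B$ of correct guesses is binomial with parameters $n$ and $1/c$, and $Y\le B+1$. Since $B$ has variance at most $n$, we may take $y=n/c$ and $\Delta=\sqrt n+1$. From (4) and $h_j\ge0$, we obtain

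$$h_j\ge\pi(j/n)-\frac{c(\sqrt n+2)}n.$$

Let $n\to\infty$ with $m/n\to\mu>1/c$. If the expected profit is at least $(1-\varepsilon)m$, then (5) yields

$$\varepsilon\ge\frac1\mu\int_0^{\mu-1/c}\pi(z)\,\mathrm dz.\tag{7}$$

For the first claim, take $m=W=n+1$. The blue items form the unique optimal solution, so the prediction is correct for every choice of the good items. Inequality (7) with $\mu=1$ is the claim.

For the second claim, take $m=\lfloor\mu n\rfloor$ with

$$\mu=\frac1c+\frac1{R-c}=\frac R{c(R-c)}\le1.$$

The integral in (7) equals $c/(2R(R-c))$, so $\varepsilon\ge c^2/(2R^2)$.

For the third claim, let $b=c-1$ and $m=\lfloor\mu n\rfloor$ with $\mu=1+1/(R-b)\le2$. Fix the good items arbitrarily, and supply a correct prediction for the resulting instance, whose optimum is $m$. We may take $y=n$ and $\Delta=0$. For $j\le m-n$, inequality (4) becomes

$$h_j\ge\frac1R\Big(1-(R-b)\frac jn\Big)-\frac1n.$$

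By (5), in the limit $n\to\infty$,

$$\varepsilon\ge\frac1\mu\cdot\frac1{2R(R-b)}=\frac1{2R(R-c+2)}.\qquad◀$$

If marks can be revoked, a loss quadratic in $1/R$ is no longer possible. The predictor can start over again and again until the algorithm has to hesitate before following it.

Let $\mathcal H$ be the following problem with additive profits. Each request is a single item. The first item has an integer profit $N\ge2$ and conflicts with every other item. The remaining items have profit $1$ and arrive in consecutive *piles*. A set of them is feasible if it lies within one pile. The last pile has at most $2N$ items, and every other pile has at most $N$.

This problem is $2$-restartable by deterministic algorithms. Algorithm $\mathrm{Base}_1$ keeps the first item. For $s\ge2$, $\mathrm{Base}_s$ always collects the current pile. If $o_t>o_{s-1}$, then the current pile has $o_t$ items, of which at most $o_{s-1}$ arrived before step $s$.

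▶ **Theorem 3.** *Every $R$-robust algorithm for $\mathcal H$ with revocable marks has loss at least $1/(2R)$.*

**Proof.** Let the predictor always hold the current pile. Fix $N$ and put $K=2N^2$. A *history* consists of the first item followed by finitely many piles of size at most $N$. For a history $H$, let $Z_H\in\{0,\dots,N\}$ be the random profit of the algorithm after $H$, and let $\Phi(H)=\mathbb E[K^{Z_H}]$.

Choose $H$ such that $\Phi(H)$ exceeds the infimum over all histories by at most $1$, and write $Z=Z_H$. Robustness gives $\mathbb E[Z]\ge N/R$.

After $H$, present a new pile of $2N$ items. Let $J$ be the number of these that are skipped before the first one is packed, with $J=2N$ if none is packed. The prediction is correct, and the final profit is at most $\max\{N,2N-J\}$. Thus the loss $\varepsilon$ satisfies

$$2N\varepsilon\ge\mathbb E[\min\{J,N\}].\tag{8}$$

For $1\le L<N$, cutting the new pile after $L$ items gives another history $H'$. If $J<L$, the profit after $H'$ is at most $L$. Otherwise, it is at most $Z$. Hence

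$$\Phi(H)-1\le\Phi(H')\le\Phi(H)+K^L-\mathbb E\big[K^Z\,\mathbf 1_{J<L}\big].$$

It follows that $\Pr[Z=L+1,\ J<L]\le(K^L+1)/K^{L+1}\le2/K$. Summing over $L$ gives $\Pr[J<Z-1]\le2N/K=1/N$. Consequently,

$$\mathbb E[\min\{J,N\}]\ge\mathbb E[Z-1]-N\cdot\Pr[J<Z-1]\ge\frac NR-2.$$

Together with (8), this gives $\varepsilon\ge1/(2R)-1/N$ for every $N$. ◀

The next theorem shows that general results like ours need both randomization and removal. In particular, the deterministic trade-off for proportional knapsack [8] has no counterpart for the whole class.

▶ **Theorem 4.** *The following holds for every kind of prediction.*

1. *No deterministic algorithm for $\mathcal H$ has both loss below $1/2$ and finite robustness.*
2. *For every integer $c\ge2$, there is a problem that is $c$-restartable by algorithms without removal, and on which every $R$-robust randomized algorithm without removal has loss at least $(c-1)/R$. Thus the coin flip is optimal there.*

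**Proof.** For the first claim, present the item of profit $N$ and one pile of $2N$ items, with a correct prediction. The algorithm must pack an item of the pile. If the input ends when it first does so, its profit is $1$, while the optimum is at least $N$.

For the second claim, let an instance consist of at most $c$ single-item requests, of which only one may be packed. Choosing one of the next $c$ positions uniformly at random gives (1). Present profits $M,M^2,\dots,M^c$ with a correct prediction, and let $p_i$ be the probability of packing item $i$. Robustness on the prefix of length $i$ gives $p_i\ge1/R-1/M$. Without removal, $\sum_i p_i\le1$. The expected final profit, divided by $M^c$, is therefore at most

$$p_c+\frac1M\le1-\frac{c-1}R+\frac cM.$$

Letting $M\to\infty$ proves the claim. ◀

## 4 Online Algorithms with Predictions

Throughout this section, we fix an arbitrary $c$-restartable problem. Every copy of $\mathrm{Base}_s$ uses its own random bits. The times at which we start or stop a copy never depend on these bits, so (1) applies.

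To *follow from step $s$* means to discard everything at the beginning of step $s$ and to hold $X_t\cap(E_s\cup\dots\cup E_t)$ after each step $t\ge s$. The remaining items of $X_t$ lie in $X_{s-1}$. By subadditivity and monotonicity, the profit is therefore at least

$$x_t-x_{s-1}.\tag{9}$$

This also holds for revocable marks.

### 4.1 Predicted Solutions

For a threshold $\tau>0$, call step $t$ *trusted* if $o_t\le\tau x_t$, and *untrusted* otherwise. The algorithm $\mathrm{Switch}(\tau)$ divides the steps into maximal runs of the same type. In a trusted run that starts in step $s$, it follows from step $s$. In an untrusted run that starts in step $s$, it discards everything and runs $\mathrm{Base}_s$.

Although it may switch arbitrarily often, only its most recent switch matters.

▶ **Lemma 5.** *With marks that are never revoked, the expected profit of $\mathrm{Switch}(\tau)$ after step $t$ is at least*

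$$\max\Big\{x_t-\frac{o_t}\tau,\ \frac{o_t-\tau x_t}c\Big\}.$$

**Proof.** Let the current run start in step $s$. Both $x_t$ and $o_t$ are nondecreasing in $t$, and $x_0=o_0=0$.

If the run is trusted, then $s=1$ or step $s-1$ is untrusted. Thus $x_{s-1}\le o_{s-1}/\tau\le o_t/\tau$, and (9) gives the first term. The second term is not positive.

If the run is untrusted, then $s=1$ or step $s-1$ is trusted. Thus $o_{s-1}\le\tau x_{s-1}\le\tau x_t$, and (1) gives the second term. The first term is negative. ◀

On its own, $\mathrm{Switch}(\tau)$ need not be robust, since its guarantee vanishes when $o_t=\tau x_t$. But its shortfall from $o_t/c$ is proportional to $x_t$, which is exactly what following the marks earns.

▶ **Theorem 6.** *For every $c$-restartable problem and every $R>c$, there is an $R$-robust algorithm with marks whose expected profit is always at least*

$$x_n-\frac c{R(R-c)}\,o_n.\tag{10}$$

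*There is also an $R$-robust algorithm with marks that has relative loss $c^2/(R^2-Rc+c^2)$. In particular, robustness $c+\sqrt{c/\varepsilon}$ suffices for loss $\varepsilon$, and robustness $c+c/\sqrt\varepsilon$ suffices for relative loss $\varepsilon$.*

**Proof.** With probability $c/R$, run $\mathrm{Switch}(R-c)$. Otherwise, follow from step $1$. By the second term in Lemma 5, the expected profit is at least

$$\frac{R-c}R\,x_n+\frac cR\cdot\frac{o_n-(R-c)x_n}c=\frac{o_n}R.$$

The first term in Lemma 5 gives (10).

For relative loss, let $\delta=c^2/(R^2-Rc+c^2)$. Run $\mathrm{Base}_1$ with probability $\delta$, and the preceding algorithm otherwise. Both are $R$-robust. The expected profit is at least

$$(1-\delta)x_n+\Big(\frac\delta c-\frac{(1-\delta)c}{R(R-c)}\Big)o_n=(1-\delta)x_n.$$

The last statement follows from $R^2-Rc+c^2\ge R(R-c)\ge(R-c)^2$. ◀

These algorithms do not need the exact optimum. Suppose that $\mathrm{Switch}(\tau)$ uses a deterministic estimate $\hat o_t$ with $o_t\le\hat o_t\le\alpha o_t$ instead. The proof of Lemma 5 then gives the same second term, and the first term becomes $x_t-\alpha o_t/\tau$. The robustness is unchanged, and the error term in (10) is multiplied by $\alpha$.

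If the optimal profit is predicted as well, a random switching point attains the lower bound exactly.

▶ **Theorem 7.** *For every $c$-restartable problem and every $R\ge c$, there is an $R$-robust algorithm with marks and value that has loss $\varepsilon^*(c,R)$. For integer $c\ge2$, no smaller loss can be guaranteed for all such problems.*

**Proof.** The lower bound is part 1 of Theorem 2. If $R=c$ or $W\le0$, it suffices to run $\mathrm{Base}_1$. So assume $R>c$ and $W>0$, and put $q=c/R$. Let $u$ be the first step with $o_u>W$, or $u=\infty$ if there is none.

With probability $1-q$, follow from step $1$ throughout. With probability $q$, draw $\xi$ uniformly from $[0,1/(R-c)]$ and start with $\mathrm{Base}_1$. If $\xi\le1-1/c$ and some step $s<u$ has $x_s>\xi W$, follow from the first such step. After such a switch, discard everything in step $u$ and run $\mathrm{Base}_u$. If no switch occurs, run $\mathrm{Base}_1$ to the end.

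*Robustness.* For $t<u$, the probability $\beta_t$ of running $\mathrm{Base}_1$ in step $t$ is at least $q\Pr[\xi\ge x_t/W]=\pi(x_t/W)$. Since $o_t\le W$, the expected profit is at least

$$\Gamma_t:=(1-q)x_t+\beta_t\frac{o_t}c\ \ge\ (1-q)x_t+\frac{o_t}R-(1-q)x_t\frac{o_t}W\ \ge\ \frac{o_t}R.$$

Put $\Gamma_0=0$, and consider $t\ge u$. With total probability $q$, the algorithm runs $\mathrm{Base}_1$ or $\mathrm{Base}_u$. Each of them earns at least $(o_t-o_{u-1})/c$ in expectation, and $\mathrm{Base}_1$ earns a further $o_{u-1}/c$. Since $x_t\ge x_{u-1}$, the expected profit is at least

$$\Gamma_{u-1}+q\,\frac{o_t-o_{u-1}}c\ge\frac{o_t}R.$$

*Loss.* If the prediction is correct, then $u=\infty$ and $x_n=W$. For $\xi\le1-1/c$, the switch occurs in a step $s$ with $x_{s-1}\le\xi W$, so the profit is at least $(1-\xi)W$ by (9). For larger $\xi$, the expected profit is at least $W/c$. The loss is thus at most

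$$q\,\mathbb E[\min\{\xi,1-1/c\}]=\int_0^{1-1/c}q\Pr[\xi>z]\,\mathrm dz=\varepsilon^*(c,R).\qquad◀$$

### 4.2 Predicted Instances

A predicted instance also reveals good solutions for all of its prefixes. This removes the factor $c$ from the numerator of the loss. The reason is that every packing problem with removal has a constant ratio when only the stopping time is unknown.

▶ **Lemma 8.** *For every instance known in advance, there is a randomized strategy* Guard *whose expected profit after each step $t$ is at least $o_t/5$.*

**Proof.** Draw $U$ uniformly from $[0,1)$, and call the numbers $9^{i+U}$ with $i\in\mathbb Z$ *levels*. For $z>0$, let $T(z)$ be the first step $t$ with $o_t\ge z$, or $\infty$ if there is none. Fix an optimal solution for every prefix.

While $o_t=0$, Guard holds nothing. Otherwise, let $\omega$ be the level with $\omega\le o_t<9\omega$. If $T(3\omega)=\infty$, Guard again holds nothing. If $T(3\omega)$ is finite, it holds those items of the optimal solution for the prefix of length $T(3\omega)$ that arrived in steps $T(\omega),\dots,t$.

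This is a legal strategy. While $\omega$ stays the same, only new items are added. When $\omega$ takes a new value in step $t$, we have $T(\omega)=t$, so only new items are held.

If $o_t\ge3\omega$, then $T(3\omega)\le t$. By subadditivity, the profit is then at least $3\omega-o_{T(\omega)-1}\ge2\omega$. Since $\log_9(o_t/\omega)$ is uniform on $[0,1)$, the expected profit is at least

$$o_t\int_{1/2}^1 2\cdot9^{-v}\,\mathrm dv=\frac{4}{9\ln9}\,o_t\ge\frac{o_t}5.\qquad◀$$

▶ **Theorem 9.** *For every $c$-restartable problem and every $R>c+5$, there is an $R$-robust algorithm with a predicted instance that has loss $5/(2R(R-c-5))$. In particular, robustness $c+5+\sqrt{5/(2\varepsilon)}$ suffices for loss $\varepsilon$.*

**Proof.** Mark an optimal solution of the predicted instance, and let $W$ be its profit. If $W=0$, run $\mathrm{Base}_1$. Otherwise, put $D=R-c-5$. Let $u$ be the first step in which the input differs from the prediction or continues beyond it, or $u=\infty$ if there is none. Choose one of three strategies.

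1. With probability $D/R$, follow from step $1$. From step $u$ on, keep the current set unchanged.
2. With probability $5/R$, draw $\xi$ uniformly from $[0,1/D]$ and run Guard for the predicted instance. Follow from the first step $s<u$ with $x_s>\xi W$, if there is one. From step $u$ on, keep the current set unchanged.
3. With probability $c/R$, follow from step $1$. In step $u$, discard everything and run $\mathrm{Base}_u$.

For $t<u$, we have $o_t\le W$. By Lemma 8, the first two strategies together contribute at least

$$\frac DR\,x_t+\frac5R\Big(1-\frac{Dx_t}W\Big)\frac{o_t}5\ge\frac{o_t}R$$

to the expected profit. For $t\ge u$, they still contribute at least $o_{u-1}/R$, and the third strategy contributes at least $(o_t-o_{u-1})/R$. The algorithm is therefore $R$-robust.

On a correct prediction, the first and third strategies are optimal. The second loses at most $\xi W$. This follows from (9) if $\xi<1$, and it is trivial otherwise. The loss is thus at most $(5/R)\,\mathbb E[\xi]=5/(2RD)$. ◀

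### 4.3 Revocable Predictions

When marks can be revoked, $x_t$ may drop suddenly, and following the predictor no longer secures any profit. We protect against this with two solutions that together always cover the marked set.

▶ **Theorem 10.** *For every $c$-restartable problem and every $R>c$, there is an $R$-robust algorithm with revocable marks whose expected profit is always at least $x_n-4o_n/(R-c)$. In particular, robustness $c+4/\varepsilon$ suffices for loss $\varepsilon$.*

**Proof.** Define trusted steps with the threshold $\tau=(R-c)/4$. To *update* a set $S$ in step $t$ means to replace it by $(S\cup E_t)\cap X_t$, which is a legal move.

We simulate three solutions $S^0,S^1,S^2$, all initially empty. In a trusted step, all three are updated. In an untrusted run that starts in step $s$, the solution $S^0$ is emptied and runs $\mathrm{Base}_s$. Of $S^1$ and $S^2$, the one with the larger profit after step $s-1$ stays unchanged throughout the run, with ties going to $S^1$. The other is updated in every step.

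The algorithm chooses once, at the start, which solution to play. It plays $S^0$ with probability $c/R$, and each of $S^1$ and $S^2$ with probability $2\tau/R$.

We claim that $X_t\subseteq S^1\cup S^2$ after every step $t$. At least one of the two sets is updated, so it takes the new marked items. Neither set ever removes an item that is still marked. The claim follows by induction, and it implies

$$f(S^1)+f(S^2)\ge x_t.\tag{11}$$

If step $t$ is trusted, (11) gives expected profit at least $2\tau x_t/R\ge o_t/R$. Suppose instead that $t$ lies in an untrusted run starting in step $s$. By (11), the unchanged set has profit at least $x_{s-1}/2\ge o_{s-1}/(2\tau)$, so it contributes at least $o_{s-1}/R$. The set $S^0$ contributes at least $(o_t-o_{s-1})/R$. This proves robustness.

If step $n$ lies in a trusted run starting in step $s$, then all three sets contain $X_n\cap(E_s\cup\dots\cup E_n)$. By (9), each has profit at least $x_n-x_{s-1}\ge x_n-o_n/\tau$. If step $n$ is untrusted, then $x_n-o_n/\tau<0$, and the claimed bound is trivial. ◀

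### 4.4 Knapsack and Online Allocation

We give two applications. In *online submodular welfare*, arriving goods are assigned irrevocably to bidders with monotone submodular valuations that vanish on the empty set. This includes vertex-weighted matching, edge-weighted matching with free disposal, and AdWords with budget-additive revenue and arbitrary bids.

▶ **Corollary 11.** *Let $0<\varepsilon<1/5$.*

1. *For knapsack with removal and arbitrary weights and values, marks allow loss $\varepsilon$ with robustness $2+\sqrt{2/\varepsilon}$. No kind of prediction allows loss $\varepsilon$ with robustness below $1/(2\sqrt\varepsilon)$.*
2. *For online submodular welfare, there is a $(2+2/\sqrt\varepsilon)$-robust randomized algorithm that earns, in expectation, at least a $(1-\varepsilon)$-fraction of the welfare of any assignment suggested online.*

**Proof.** Both problems are closed under deleting initial requests. Knapsack with removal has a $2$-competitive randomized algorithm [9], and the greedy algorithm is $2$-competitive for submodular welfare [12]. Hence both are $2$-restartable.

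For knapsack, the upper bound is Theorem 6. The lower bound is (2), since proportional instances are a special case.

For welfare, a request consists of the pairs formed by the new good and a bidder. A set is feasible if it contains at most one pair from each request. We simulate the second algorithm of Theorem 6, carry out its assignments, and ignore its removals. Each good is still assigned at most once. By monotonicity, the actual welfare is at least the simulated profit. ◀

For integral suggestions and sufficiently small $\varepsilon$, the second part improves on the AdWords guarantee of Choo et al. [4], and it needs no assumption on the bids.

## 5 Conclusion and Future Work

We showed that the square-root lower bound for proportional knapsack has the right exponent for the whole class of restartable packing problems with removal and monotone subadditive profits. In the worst case over this class, the kind of prediction matters. For large $R$, a predicted instance saves a factor of order $c$ in the loss compared with a predicted optimal solution. Revocable marks change the exponent.

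Our lower bounds concern the hardest problems of the class, and a particular problem may admit a better trade-off. In particular, we do not determine the randomized competitive ratio of proportional knapsack without predictions.

Two questions about the general theory remain open. For marks without a predicted value, our bounds on the loss in Table 1 differ by a factor of $2$. For predicted instances, they differ by a factor that tends to $5$ as $R$ grows. A first step on the latter would be to find the best constant in Lemma 8.
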